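# Variational inequalities in nonconvex regions that screen a compact convex set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Chu solved the generalized variational inequality problem $GVI(T,C,\phi)$ on a nearly convex subset $C$ of a locally convex space, assuming acyclicity of $T$ and a Karamardian condition on a uniform neighborhood of $C$. We show that these two hypotheses are needed only at points of $C$ near the compact convex set $K$ of the Karamardian condition. The space may be any Hausdorff topological vector space, and near convexity may be replaced by the weaker requirement that $C$ *screen* $K$. Here $T$ takes values in a Hausdorff space, and $\phi$ is upper semicontinuous, quasiconvex in its first variable and nonnegative on the diagonal.

Screening is also necessary in two settings. In finite dimensions, when $K$ lies in the relative interior of the convex hull of $C$, the theorem holds for all multifunctions that are Čech acyclic modulo 2 exactly when every continuum leaving $K$ within the affine hull of $C$ meets $C\setminus K$. For a locally closed region in a Hilbert space, it holds for all $K$ exactly when the region is open in its closed convex hull.

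**Keywords:** variational inequality, Karamardian condition, Nikaidô's coincidence theorem, nearly convex, finitely convex, acyclic multifunction, continuum.

**2020 Mathematics Subject Classification:** 47H04, 47H10, 47J20, 49J40, 55M20.

## 1. Introduction and preliminaries

In 2003, Lin and Chu used their extensions of Nikaidô's coincidence theorem [13] to carry the existence theory of Karamardian [8] and Saigal [17] over to certain nonconvex regions. The terms in their result are recalled below.

**The Lin–Chu Theorem** [11, Theorem 2.3]. *Let $C$ be a nonempty nearly convex set in a locally convex Hausdorff space $X$, and let $V,V_0$ be neighborhoods of the origin. Let $T:X\to2^Y$ be acyclic on $C+V$. Let $\phi:X\times X\times Y\to\mathbb R$ be continuous, with $\phi(x,x,y)\ge0$ and $\phi(\cdot,x,y)$ quasiconvex whenever $y\in T(x)$. Assume that $C$ contains a compact convex set $K$ such that to each $x\in(C+V_0)\setminus K$ and $y\in T(x)$ there corresponds $s\in K$ with $\phi(s,x,y)<0$. Then $GVI(T,C,\phi)$ has a solution.*

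We read this statement with $Y$ Hausdorff, since its proof applies a coincidence theorem for Hausdorff spaces to the graph of $T$.

The hypotheses reach well outside the region. The convex hull of $C$ lies in $C+V$ for every $V$ (see the proof of [11, Proposition 2.1]), so they all hold on the convex hull, and the theorem follows from its convex case. Our aim is to find out what can be said when $T$ is given on $C$ alone. Theorem 2.4 improves the Lin–Chu theorem in four ways.

1. Acyclicity and coercivity are required only on $C\cap(K+W)$, for an arbitrarily small neighborhood $W$ of the origin.
2. Near convexity is replaced by the condition that $C$ screen $K$. This covers all relatively open subsets of finitely convex sets, and even some compact nowhere dense sets that are not convex.
3. The space $X$ need not be locally convex.
4. The function $\phi$ need only be upper semicontinuous, and the coercivity inequality need not be strict where $\phi(\cdot,x,y)$ is convex.

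Section 3 shows that screening cannot be weakened in the two settings described in the abstract.

For convex regions, existence theorems without local convexity are well known; see Park and Chen [14]. Our contribution concerns nonconvex regions, where the closest result known to us is the one above. Among related works, Chen, Chang and Chung [5] treat variational inequalities on nonconvex sets by KKM methods. Ben-El-Mechaiekh and Kryszewski [1] and Latif and Ben-El-Mechaiekh [10] use fixed point theory on nonconvex domains. László and Viorel [9] impose several hypotheses only on a self-segment-dense subset, but their data are defined on a surrounding convex set, in which the solution is sought.

Our main tool, Lemma 2.3, is a version of Nikaidô's theorem for sets that meet every continuum joining the ends of a cylinder. It is a counterpart of Browder's theorem on continua of fixed points [2], for maps defined on only part of the cylinder. Similar cutting sets are used by Pireddu and Zanolin [15].

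We now fix the notation. Throughout, $X$ is a real Hausdorff topological vector space and $Y$ is a Hausdorff space. We write $\operatorname{co}$, $\operatorname{aff}$, $\operatorname{cl}$ and $\operatorname{ri}$ for convex hull, affine hull, closure and relative interior, and $G(T)$ for the graph of $T$. Given $C\subset X$, $T:C\to2^Y$ and $\phi:X\times C\times Y\to\mathbb R$, the problem is

$$\mathbf{GVI(T,C,\phi)}:\quad\text{find }\bar x\in C,\ \bar y\in T(\bar x)\text{ with }\phi(z,\bar x,\bar y)\ge0\text{ for all }z\in C.$$

For $\phi(z,x,y)=\langle z-x,y\rangle$ it is denoted by $VI(T,C)$.

A *continuum* is a nonempty compact connected set. Let $\check H^*$ denote Čech cohomology over a fixed field. A nonempty compact Hausdorff space is *acyclic* if it has the cohomology of a point. Unlike [11], we do not require path connectedness. A multifunction is *acyclic* if it is upper semicontinuous (u.s.c.) and has acyclic values. We use the following standard facts.

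**(F1)** If $S:Z\to2^Y$ is acyclic, the projection $G(S)\to Z$ is a closed surjection with compact fibres, so compact sets have compact preimages. If $Z$ is metrizable, then $G(S)$ is paracompact and the projection induces an isomorphism on $\check H^*$ (the Vietoris–Begle theorem [18, Theorem 6.9.15]).

**(F2)** A cohomology class of a metrizable space that vanishes on a subset vanishes on an open neighborhood of that subset [19].

**(F3)** If no continuum in a compact metric space $E$ meets both of the closed sets $A_0,A_1\subset E$, then $E$ is the disjoint union of closed sets $E_0\supset A_0$ and $E_1\supset A_1$. If $A$ is a proper subcontinuum of a metric continuum, every neighborhood of $A$ contains a subcontinuum strictly containing $A$ [12, Chapter V].

**(F4)** Each cohomology class of a compact Hausdorff space is pulled back from a finite polyhedron. The cohomology of a downward directed intersection of compact Hausdorff spaces is the direct limit of their cohomologies [18, Chapter 6].

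## 2. Existence theorems on $GVI(T,C,\phi)$

Following [11], a set $C\subset X$ is *nearly convex* if, for each compact $P\subset C$ and each neighborhood $V$ of the origin, some continuous map $g$ sends $P$ into a convex subset of $C$ and satisfies $x-g(x)\in V$ on $P$. Following Halkin [7], $C$ is *finitely convex* if, for each finite $P\subset C$ and each $V$, some continuous $g:\operatorname{co}P\to C$ satisfies $x-g(x)\in V$ on $\operatorname{co}P$. The virtually convex sets of Rockafellar [16] are finitely convex.

Let $M$ be a nonempty continuum. A set $Z\subset M\times[0,1]$ is a *barrier* if it meets every continuum in $M\times[0,1]$ that meets both $M\times\{0\}$ and $M\times\{1\}$. Each level $M\times\{t\}$ is a barrier. In general, a barrier need not be closed.

**Definition.** Let $K$ be a nonempty compact convex subset of $C$. We say that $C$ *screens* $K$ if, for every nonempty finite $F\subset C$ and every neighborhood $V$ of the origin, there exist

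- a nonempty finite-dimensional compact convex set $Q\subset K$,
- a barrier $Z$ in $(Q\times\operatorname{co}F)\times[0,1]$, and
- a continuous map $h:Z\to C\cap(K+V)$,

such that, for all $(q,z,t)\in Z$,

$$t>0,\qquad K\subset Q+tV,\qquad h(q,z,t)\in(1-t)q+tz+tV.\tag{2.1}$$

Thus $C$ has to approximate the segments from $K$ to $\operatorname{co}F$ only near $K$, and only along a barrier. The next two propositions supply examples.

**Proposition 2.1.** *Every nearly convex set is finitely convex. If $C$ is a relatively open subset of a finitely convex set, then $C$ screens each of its nonempty compact convex subsets.*

**Proof.** Let $C$ be nearly convex, let $P\subset C$ have $m$ points, and let $V$ be given. Choose a balanced neighborhood $V'$ of the origin whose $m$-fold sum lies in $V$. There is $g:P\to C$ with $x-g(x)\in V'$ on $P$ and $\operatorname{co}g(P)\subset C$. Triangulate $\operatorname{co}P$ with vertices in $P$, and extend $g$ affinely over each simplex. The extension is continuous, takes values in $C$, and satisfies $x-g(x)\in V$.

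Now let $C=D\cap N$, with $D$ finitely convex and $N$ open, and let $K,F,V$ be as in the definition. Since $K$ is compact, we may shrink $V$ so that $K+V\subset N$. Choose a balanced neighborhood $V'$ with $V'+V'\subset V$. By compactness there are $t\in(0,1]$ and then a finite set $E\subset K$ such that

$$t(\operatorname{co}F-K)\subset V',\qquad K\subset E+tV'.$$

Finite convexity gives a continuous $g:\operatorname{co}(E\cup F)\to D$ with $x-g(x)\in tV'$. Put

$$Q=\operatorname{co}E,\qquad Z=(Q\times\operatorname{co}F)\times\{t\},\qquad h(q,z,t)=g((1-t)q+tz).$$

Then (2.1) holds. Moreover $h(q,z,t)\in q+t(z-q)+tV'\subset K+V\subset N$, so $h$ maps into $C\cap(K+V)$. ∎

**Proposition 2.2.** *Let $X$ be finite-dimensional, and let $K$ be a nonempty compact convex subset of $C$. Suppose that, for each finite $F'\subset\operatorname{ri}(\operatorname{co}C)$, every continuum in $\operatorname{co}(K\cup F')$ that meets both $K$ and $X\setminus K$ also meets $C\setminus K$. Then $C$ screens $K$.*

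**Proof.** Let $F$ and $V$ be given. Fix $c\in\operatorname{ri}(\operatorname{co}C)$ and $\varepsilon\in(0,1]$ with $\varepsilon(c-\operatorname{co}F)\subset V$. The finite set $F'=(1-\varepsilon)F+\varepsilon c$ lies in $\operatorname{ri}(\operatorname{co}C)$. Take $Q=K$, and define

$$j(q,z,t)=(1-t)q+tz+t\varepsilon(c-z)\in\operatorname{co}(K\cup F').$$

Let $Z$ be the set on which $t>0$ and $j\in C\cap(K+V)$, and let $h=j|_Z$. Then (2.1) holds, and it remains to show that $Z$ is a barrier.

Let $\Lambda$ be a continuum meeting both ends of the cylinder. Then $\Gamma=j(\Lambda)$ is a continuum meeting $K$. If $\Gamma\subset K$, any point of $\Lambda$ with $t=1$ belongs to $Z$. Otherwise (F3) gives a continuum $\Gamma'$ with

$$K\subsetneq\Gamma'\subset(K\cup\Gamma)\cap(K+V).$$

By hypothesis, $\Gamma'$ contains a point $x\in C\setminus K$. Then $x=j(q,z,t)$ for some $(q,z,t)\in\Lambda$, and $t>0$ because $x\notin K$. Hence $\Lambda$ meets $Z$. ∎

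**Examples.** (a) Let $D\subset\mathbb R^n$ be convex, and let $A$ contain no continuum with more than one point. Then $C=D\setminus A$ screens each nonempty compact convex $K\subset C$. Indeed, if a continuum $\Gamma\subset D$ meets $K$ and its complement, then by (F3) the set $\Gamma\setminus K$ contains a continuum with more than one point, and so it meets $C$.

(b) The set $C=\{0\}\cup\bigcup_{j\ge1}\{x\in\mathbb R^n:|x|=1/j\}$ screens $\{0\}$. It is compact, nowhere dense and not convex. It is not finitely convex, since a finitely convex set has convex closure.

The following lemma is the topological ingredient of the main theorem. For $Z=M\times\{t\}$ it is Nikaidô's theorem applied to a graph.

**Lemma 2.3.** *Let $M$ be a nonempty finite-dimensional compact convex set, and let $Z$ be a barrier in $M\times[0,1]$. If $S:Z\to2^Y$ is acyclic and $\sigma:G(S)\to M$ is continuous, then there exist $(a,t)\in Z$ and $y\in S(a,t)$ with $\sigma(a,t,y)=a$.*

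**Proof.** Suppose not. Choose an embedding $e$ of $M$ in a unit sphere $\Sigma$ of dimension $m\ge1$. Tietze's theorem, followed by the nearest point projection onto $M$, gives a continuous $\rho:\Sigma\to M$ with $\rho\circ e=\mathrm{id}$. Put

$$Z'=\{(a,t)\in\Sigma\times[0,1]:(\rho(a),t)\in Z\},\qquad S'(a,t)=S(\rho(a),t).$$

The map $\rho\times\mathrm{id}$ sends continua joining the ends to continua joining the ends. Hence $Z'$ is a barrier. Also, $S'$ is acyclic on $Z'$.

Define $\alpha,f:G(S')\to\Sigma$ by

$$\alpha(a,t,y)=a,\qquad f(a,t,y)=e\big(\sigma(\rho(a),t,y)\big).$$

If these maps agreed at a point, applying $\rho$ would give $\rho(a)=\sigma(\rho(a),t,y)$, which we have excluded. Normalizing $(1-\lambda)\alpha-\lambda f$, for $0\le\lambda\le1$, therefore gives a homotopy from $\alpha$ to $-f$. The latter map factors through $M$, so $\alpha$ is null-homotopic.

Let $0\ne u\in\check H^m(\Sigma)$, and let $\bar u$ be its pullback to $\Sigma\times[0,1]$. The pullback of $\bar u|_{Z'}$ to $G(S')$ is $\alpha^*u=0$. By (F1), $\bar u|_{Z'}=0$. By (F2), $\bar u|_O=0$ for some open $O\supset Z'$.

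The compact set $E=(\Sigma\times[0,1])\setminus O$ contains no continuum joining the ends. By (F3), it is the disjoint union of closed sets $E_i\supset E\cap(\Sigma\times\{i\})$, $i=0,1$. Let $O_i$ be the complement of $E_{1-i}$ in $\Sigma\times[0,1]$. Then

$$\Sigma\times\{i\}\subset O_i,\qquad O_0\cup O_1=\Sigma\times[0,1],\qquad O_0\cap O_1=O.$$

The Mayer–Vietoris sequence gives a class on $\Sigma\times[0,1]$ that equals $\bar u$ on $O_0$ and $0$ on $O_1$. Its restrictions to the two ends are $u$ and $0$. This contradicts homotopy invariance. ∎

We turn to coercivity. Let $K\subset A\subset C$, with $K$ nonempty, compact and convex. The pair $T,\phi$ satisfies the *Karamardian condition on $A$ with $K$* if, for each $x\in A\setminus K$ and $y\in T(x)$, some $s\in K$ has $\phi(s,x,y)<0$. It satisfies the *weak Karamardian condition on $A$ with $K$* if, for each such $x$ and $y$, some $s\in K$ satisfies

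$$\phi(s,x,y)<0,\qquad\text{or}\qquad\phi(s,x,y)=0\ \text{ and }\ \phi(\cdot,x,y)\text{ is convex}.\tag{2.2}$$

Here is the main result.

**Theorem 2.4.** *Let $C$ be a subset of a Hausdorff topological vector space $X$ that screens a nonempty compact convex set $K\subset C$, and let $Y$ be a Hausdorff space. Let $C_0=C\cap(K+W)$, where $W$ is a neighborhood of the origin. Suppose that $T:C\to2^Y$ is acyclic on $C_0$, and let $G_0$ be the graph of $T|_{C_0}$. Suppose that $\phi:X\times C\times Y\to\mathbb R$ is u.s.c. on $X\times G_0$, and that*

(i) *$\phi(x,x,y)\ge0$ for all $(x,y)\in G_0$,*

(ii) *$\phi(\cdot,x,y)$ is quasiconvex on $X$ for all $(x,y)\in G_0$.*

*If $T$ and $\phi$ satisfy the weak Karamardian condition on $C_0$ with $K$, then there exist $\bar x\in K$ and $\bar y\in T(\bar x)$ such that*

$$\phi(z,\bar x,\bar y)\ge0\qquad\text{for all }z\in\operatorname{cl}(\operatorname{co}C).$$

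*In particular, $GVI(T,C,\phi)$ has a solution.*

**Proof.** For $p=(x,y)\in G_0$, put

$$P(p)=\{z\in X:\phi(z,p)<0\},\qquad P^*(p)=x+\bigcup_{\lambda>0}\lambda\,(P(p)-x).$$

Both sets are convex by (ii), and $P(p)\subset P^*(p)$. By (i),

$$x\notin P^*(p).\tag{2.3}$$

The graph of $P$ is open in $G_0\times X$, since $\phi$ is u.s.c. So is the graph of $P^*$, which is the union over $\lambda>0$ of the open sets $\{(p,z):\phi(x+\lambda^{-1}(z-x),p)<0\}$.

Let $G_K$ be the graph of $T|_K$, which is compact by (F1). Assume that the conclusion is false. As each $P(p)$ is open, it follows that $P(p)$ meets $\operatorname{co}C$ for every $p\in G_K$.

*Step 1: uniformity near $K$.* For each $p\in G_K$, choose $z_p\in P(p)\cap\operatorname{co}C$. There are an open neighborhood $O_p$ of $p$ in $G_0$ and a neighborhood $U_p$ of the origin such that $z_p+U_p\subset P(p')$ for all $p'\in O_p$. Finitely many $O_p$ cover $G_K$. Let $O$ be their union, let $U$ be the intersection of the corresponding $U_p$, and let $F\subset C$ be a finite set whose convex hull contains the corresponding $z_p$.

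By (F1), the projection of $G_0\setminus O$ is closed in $C_0$, and it misses the compact set $K$. Hence it misses $K+V$ for some balanced neighborhood $V\subset W$ of the origin with $V+V\subset U$. Consequently, for each $p=(x,y)\in G_0$ with $x\in K+V$, there is $z'\in\operatorname{co}F$ with $z'+U\subset P(p)$.

For such $p$ and $z'$, we claim that some $s\in K$ satisfies

$$(1-t)s+t(z'+U)\subset P^*(p)\qquad\text{for all }t\in(0,1].\tag{2.4}$$

If $x\in K$, take $s=x$ and use the definition of $P^*$. If $x\notin K$, take $s$ from (2.2). The left side of (2.4) then lies in $P(p)$, by quasiconvexity in the first alternative of (2.2) and by convexity in the second.

*Step 2: a selection over the barrier.* Apply the definition of screening to $F$ and $V$, obtaining $Q$, $Z$ and $h$. Put $M=Q\times\operatorname{co}F$ and $S=T\circ h$. Then $S$ is acyclic on $Z$. For $g=(\zeta,y)\in G(S)$, with $\zeta=(q,z,t)$, define

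$$\Phi(g)=\big\{(q',z')\in M:\ h(\zeta)+(1-t)(q'-q)+t(z'-z)\in P^*(h(\zeta),y)\big\}.$$

Each $\Phi(g)$ is convex. For each $a\in M$, the set $\Phi^{-1}(a)=\{g:a\in\Phi(g)\}$ is open, because $P^*$ has open graph.

To see that $\Phi(g)\ne\emptyset$, choose $s$ and $z'$ satisfying (2.4) for $p=(h(\zeta),y)$. By (2.1), there are $q'\in Q$ and $v,v'\in V$ with

$$h(\zeta)=(1-t)q+tz+tv,\qquad s=q'+tv'.$$

Therefore

$$h(\zeta)+(1-t)(q'-q)+t(z'-z)=(1-t)s+t\big(z'+v-(1-t)v'\big).$$

Since $v-(1-t)v'\in V+V\subset U$ and $t>0$, (2.4) gives $(q',z')\in\Phi(g)$.

We now use Browder's selection argument [3]. By (F1), $G(S)$ is paracompact. Let $(\theta_a)_{a\in M}$ be a locally finite partition of unity subordinate to the open cover $(\Phi^{-1}(a))_{a\in M}$. Then $\sigma(g)=\sum_a\theta_a(g)\,a$ defines a continuous map $G(S)\to M$ with $\sigma(g)\in\Phi(g)$.

*Step 3: the contradiction.* Lemma 2.3 gives $g=(\zeta,y)\in G(S)$, with $\zeta=(q,z,t)$, such that $\sigma(g)=(q,z)$. Thus $(q,z)\in\Phi(g)$, which says that $h(\zeta)\in P^*(h(\zeta),y)$. This contradicts (2.3). ∎

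With Proposition 2.1 we obtain the following statement, which contains the Lin–Chu theorem.

**Corollary 2.5.** *Let $C$ be a nonempty nearly convex set, or more generally a nonempty relatively open subset of a finitely convex set, in a Hausdorff topological vector space. Let $Y$ be Hausdorff, let $T:C\to2^Y$ be acyclic, and let $\phi$ be u.s.c. on $X\times G(T)$ and satisfy* (i) *and* (ii) *on $G(T)$. If the weak Karamardian condition holds on $C$ with some nonempty compact convex $K\subset C$, then $GVI(T,C,\phi)$ has a solution.*

## 3. Converse theorems on $GVI(T,C,\phi)$

To construct problems without solutions, we use a multifunction with values in a Stone–Čech compactification. The cohomological vanishing in the next proof is a special case of work of Calder and Siegel [4]. We include a direct argument.

**Lemma 3.1.** *Let $\Omega\subset\mathbb R^n$ be nonempty and open, let $Y=\beta(\mathbb N\times\Omega)$, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. For $x\in\Omega$, put*

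$$T(x)=\bigcap_{A,B}\operatorname{cl}_Y(A\times B),$$

*where $A\in\mathcal U$ and $B\subset\Omega$ is a closed ball of positive radius centred at $x$. Then $T:\Omega\to2^Y$ is acyclic over $\mathbb Z_2$.*

**Proof.** The intersection is downward directed. Hence $T(x)$ is nonempty and compact, and every open $O\supset T(x)$ contains one of the sets $\operatorname{cl}_Y(A\times B)$. Then $T(x')\subset O$ for all $x'$ interior to $B$, so $T$ is u.s.c.

Suppose that disjoint open sets $O_1,O_2\subset Y$ cover $T(x)$. They cover some $\operatorname{cl}_Y(A\times B)$, and each $\{j\}\times B$ with $j\in A$ lies in one of them. After relabelling, $A'\times B\subset O_1$ for some $A'\in\mathcal U$. Then $T(x)$ misses $O_2$. Thus $T(x)$ is connected.

The set $L=A\times B$ is closed in the normal space $\mathbb N\times\Omega$, so $\operatorname{cl}_YL=\beta L$. By (F4), it remains to show that $\check H^k(\beta L;\mathbb Z_2)=0$ for $k\ge1$.

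Write a class as $g^*[c]$, where $g$ maps $\beta L$ to a finite simplicial complex $N$ and $c$ is a simplicial $k$-cocycle. Triangulate each ball of $L$ so finely that $g|_L$ has a simplicial approximation $f:L\to N$. At every point of $L$, the values of $f$ and $g$ lie in a common simplex. By density, the same holds for the extension $\beta f$ and $g$ on $\beta L$, so these maps are homotopic. Since the components of $L$ are contractible, $f^*c=\delta b$ for some simplicial $(k-1)$-cochain $b$ on $L$.

Order the vertices of $L$. Define the *type* of a simplex to be the ordered list of the $f$-images of its vertices, together with the values of $b$ on its $(k-1)$-faces, indexed by position. There are finitely many types, because $\dim L=n$ and both $N$ and $\mathbb Z_2$ are finite. The type of a simplex determines the types of its faces. Identifying simplices of equal type therefore produces a finite $\Delta$-complex $E$.

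Both $f$ and $b$ descend to $E$, so the pullback of $c$ to $E$ is a coboundary. As $E$ is compact Hausdorff, $\beta f$ also factors through $E$. Hence $g^*[c]=(\beta f)^*[c]=0$. ∎

**Theorem 3.2.** *Let $X$ be finite-dimensional, and let $K$ be a nonempty compact convex subset of $C\cap\operatorname{ri}(\operatorname{co}C)$. The following are equivalent.*

(a) *$C$ screens $K$.*

(b) *Every continuum in $\operatorname{aff}C$ that meets both $K$ and $X\setminus K$ meets $C\setminus K$.*

(c) *$GVI(T,C,\phi)$ has a solution whenever $Y$ is compact Hausdorff, $T:C\to2^Y$ is acyclic over $\mathbb Z_2$, $\phi$ is continuous and affine in its first variable with $\phi(x,x,y)=0$, and the Karamardian condition holds on $C$ with $K$.*

**Proof.** Proposition 2.2 shows that (b) implies (a), and Theorem 2.4 shows that (a) implies (c).

Suppose that (b) fails for a continuum $\Gamma$. Give $X$ an inner product, translate so that $0\in C$, and identify $\operatorname{aff}C$ with $\mathbb R^n$. Then $\Delta=K\cup\Gamma$ is a continuum with $\Delta\cap C=K$. Choose $k\in K$ and $b\in\Gamma\setminus K$, so that $b\notin C$.

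The open $1/j$-neighborhood $\Delta_j$ of $\Delta$ in $\mathbb R^n$ is connected. The homeomorphisms of $\mathbb R^n$ that are the identity outside $\Delta_j$ have open orbits in $\Delta_j$, so they act transitively on it. Choose one of them, $\psi_j$, with $\psi_j(b)=k$.

Apply Lemma 3.1 to $\Omega=\mathbb R^n\setminus\{b\}$, and restrict $T$ to $C\subset\Omega$. The map

$$w(j,x)=\frac{\psi_j(x)-k}{|\psi_j(x)-k|},\qquad(j,x)\in\mathbb N\times\Omega,$$

extends to a continuous map $w$ from $Y$ to the unit sphere of $\mathbb R^n$. Put

$$\phi(z,x,y)=\langle z-x,w(y)\rangle.$$

This function is continuous, affine in $z$, and zero for $z=x$.

Let $x\in C\setminus K$. Since $x\notin\Delta$, every sufficiently small closed ball $B$ centred at $x$ misses $\Delta_j$ for all large $j$. For these $j$ we have $w(j,x')=(x'-k)/|x'-k|$ on $B$. Cofinite sets belong to $\mathcal U$, so shrinking $B$ shows that $w(y)=(x-k)/|x-k|$ for all $y\in T(x)$. Hence

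$$\phi(k,x,y)=-|x-k|<0.$$

The Karamardian condition therefore holds, and there is no solution with $\bar x\in C\setminus K$.

Let $x\in K$ and $y\in T(x)$. The point $x$ is interior to $\operatorname{co}C$ in $\mathbb R^n$, and $w(y)$ is a unit vector of $\mathbb R^n$. So the affine function $\phi(\cdot,x,y)$ is negative somewhere on $\operatorname{co}C$, and hence somewhere on $C$. There is thus no solution with $\bar x\in K$ either, and (c) fails. ∎

For example, Theorem 2.4 applies to $\mathbb R^2\setminus\mathbb Q^2$ with any $K$. In contrast, (c) fails for the self-segment-dense set $\mathbb Q^2$ with $K=\{0\}$, as a segment of irrational slope from the origin shows.

For locally closed regions, that is, regions open in their closures, translations of the identity already provide the counterexamples.

**Theorem 3.3.** *Let $C$ be a nonempty locally closed subset of a real Hilbert space. The following are equivalent.*

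(a) *$C$ screens each of its nonempty compact convex subsets.*

(b) *$C$ is relatively open in $\operatorname{cl}(\operatorname{co}C)$.*

(c) *$VI(T,C)$ has a solution for every map $T(x)=x-a$ that satisfies the Karamardian condition on $C$ with a one-point set.*

**Proof.** Proposition 2.1 shows that (b) implies (a), and Theorem 2.4 shows that (a) implies (c).

Put $D=\operatorname{cl}(\operatorname{co}C)$, and suppose that $c_0\in C$ is not interior to $C$ relative to $D$. Choose $r>0$ such that $C_1=\{x\in C:|x-c_0|\le3r\}$ is closed, and choose $a_0\in D\setminus C$ with $|a_0-c_0|<r$. Then $\delta=\operatorname{dist}(a_0,C)>0$.

By Edelstein's theorem [6], the points that have a nearest point in a given nonempty closed subset of a Hilbert space are dense. Choose $a$ with $|a-a_0|<\delta$ and $|a-c_0|<r$ that has a nearest point $c$ in $C_1$. Points of $C\setminus C_1$ are more than $2r$ away from $a$, so $c$ is also nearest to $a$ in $C$. For $x\in C\setminus\{c\}$,

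$$2\langle c-x,x-a\rangle=|c-a|^2-|x-a|^2-|x-c|^2<0.$$

Thus $T(x)=x-a$ satisfies the Karamardian condition on $C$ with $\{c\}$.

A solution $\bar x\in C$ would satisfy $\langle z-\bar x,\bar x-a\rangle\ge0$ for all $z\in D$. Taking $z=a_0$ gives

$$|a_0-\bar x|^2\le\langle a_0-\bar x,a_0-a\rangle.$$

Hence $|a_0-\bar x|\le|a_0-a|<\delta$, which is impossible. So (c) fails. ∎

**Remark.** Theorem 2.4 holds over every coefficient field. The necessity in Theorem 3.2 is proved over $\mathbb Z_2$, and the values of $T$ used there are not claimed to be path connected. We have not determined whether screening is necessary for an individual set $K$ that meets the relative boundary of $\operatorname{co}C$, or for an individual $K$ in an infinite-dimensional space.
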